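# Improving the Error Bound of Grid-Based Belief Aggregation Can Require Doubly Exponentially Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feature-based belief aggregation method of Li, Hammar, and Bertsekas for partially observable Markov decision problems (POMDP) with discount factor $\alpha$. If the belief over some initial features determines the optimal cost to within $\epsilon$, their maximum-norm error bound on fine grids is essentially $\epsilon/(1-\alpha)$. We show that improving this bound by a factor $\Lambda$ takes $2^{2^{\Theta(\Lambda)}}$ feature states in the worst case. This holds for at most 24 controls, observations, and initial features, for stage costs at most $2^{2^\Lambda}\epsilon$ in magnitude, and for $\Lambda$ from about $\log\log\frac1{1-\alpha}$ up to $\frac1{1-\alpha}$. The lower bound allows arbitrary features and arbitrary aggregation and disaggregation probabilities. It assumes that feature beliefs are discretized by a uniform grid, of any resolution, or by convex interpolation. We also show that with many controls, even a number of features proportional to the number of states may leave the bound essentially unimproved, under fine grids or convex interpolation.

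## 1 Introduction

Our setting is a discounted POMDP with finite sets of states $X$, controls $U$, and observations $Z$. Applying control $u$ at state $i$ has expected cost $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$, after which $z$ is observed with probability $p(z\,|\,j,u)$. Beliefs are row vectors $b$ in the simplex $B$, and $e_i$ is the belief concentrated at $i$. Write $\hat g(b,u)=\sum_i b(i)g(i,u)$, and let $\hat p(z\,|\,b,u)$ and $F(b,u,z)$ be the observation probability and the Bayes update. The optimal cost function $J^*$ is the bounded fixed point of

$$
(TJ)(b)=\min_{u\in U}\Big[\hat g(b,u)+\alpha\sum_{z\in Z}\hat p(z\,|\,b,u)\,J\big(F(b,u,z)\big)\Big], \tag{1}
$$

where $\alpha\in(0,1)$. Throughout, $\|\cdot\|$ is the maximum norm and logarithms have base 2.

Li, Hammar, and Bertsekas [LHB25] compute an approximation $\tilde J$ of $J^*$ in two stages. Hidden states are first merged into feature states, and the beliefs over these are then discretized. To describe their guarantee, let $\mathcal P$ be a partition of $X$ into $k$ *blocks*, and write $b(x)=\sum_{i\in x}b(i)$ for a block $x$. Define the *variation* of $\mathcal P$ as

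$$
\epsilon=\sup\big\{|J^*(b)-J^*(b')| \;\big|\; b(x)=b'(x)\text{ for all }x\in\mathcal P\big\}.
$$

With the blocks as feature states and a uniform grid of resolution $\rho\to\infty$, [LHB25, Prop. 5] gives

$$
\|\tilde J-J^*\|\le \frac{\epsilon+O(1/\rho)}{1-\alpha}. \tag{2}
$$

Thus the blocks suffice to represent $J^*$ to within $\epsilon$, but the computed function may be worse by a factor $1/(1-\alpha)$. We ask how much of this factor a better design can recover.

The bound descends from that of Tsitsiklis and Van Roy [TvR96], who also gave an example in which a particular design attains it. Such an example leaves open whether other designs do better. For the cost of the resulting policy they can, as shown by Van Roy [vR06] through the choice of weights, and by Petrik and Subramanian [PS14] through robust aggregation. Bertsekas [Ber18] points to the effect of the disaggregation probabilities as a research question. Li and Bertsekas [LB25] ask whether prior knowledge of $J^*$ can guide the choice of aggregate states and so improve the bound.

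When the state is observed and $J^*$ is known, an improvement is cheap. Splitting each block into $\Lambda$ level sets of $J^*$ divides the bound by $\Lambda$ and uses $k\Lambda$ aggregate states. We show that features of hidden states behave very differently. Our results are as follows.

1. For every $\alpha$ and $\ell\ge1$, we construct a POMDP with 24 controls, one observation, and 16 blocks of variation $\epsilon\le 1$. Every scheme with at most $2^{2^\ell}$ feature states that uses a uniform grid or convex interpolation satisfies
$$
\|\tilde J-J^*\|\ge\frac1{100}\cdot\frac{\alpha^{4\ell+30}}{1-\alpha^{4\ell+30}}.
$$
The scheme may be designed with full knowledge of the problem and of $J^*$.

2. Conversely, suppose that $k$, $|U|$, and $|Z|$ are bounded and $|g|\le G$. Then $\big(2+\frac{G}{\eta(1-\alpha)}\big)^{2^{O(\ell)}}$ feature states and a fine grid give error at most $\frac{\alpha^\ell}{1-\alpha^\ell}\epsilon+\eta$. Together with the first result, this yields the doubly exponential law stated in the abstract.

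3. We construct a POMDP with two blocks, $N+1$ states, and $2N+1$ controls on which $\eta(1-\alpha)N/2$ feature states cannot bring the error below $(1-3\eta)\epsilon/(1-\alpha)$, under fine grids or convex interpolation. The one-step lookahead policy of every such scheme loses at least $(1-3\eta)\alpha\epsilon/(1-\alpha)^2$.

The closest POMDP lower bound that we know is that of Kutay, Eryilmaz, and Shroff [KES26], who apply Fano's inequality to controllers with few memory states. Our bounds limit only the number of feature states, and permit any number of representative beliefs.

We borrow several tools. The entropy estimates of Section 4 are those used for the index problem and random access codes [KNR99, ANTV02]. Storing a word in the digits of a probability, and comparing words through independent copies, is a classical device for probabilistic automata [Rab63, Paz71]. The features of Section 3 quantize the multistep predictions used in [LSS01, PB02].

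Section 2 specifies the class of schemes. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats problems with many controls.

## 2 Feature-Based Aggregation Schemes

We recall the method of [LHB25] in matrix notation.

### 2.1 The Aggregate Problem

The first stage of a *scheme* consists of $K$ feature states $y$, disjoint nonempty sets $I_y\subset X$, and two stochastic matrices:

- the disaggregation matrix $D=(d_{yi})$, with $d_{yi}=0$ for $i\notin I_y$;
- the aggregation matrix $\Phi=(\phi_{jy})$, with $\phi_{jy}=1$ for $j\in I_y$.

The sets $I_y$ need not cover $X$ or bear any relation to $\mathcal P$. The two conditions imply that $D\Phi$ is the identity.

The second stage consists of a finite set $\tilde Q$ of distributions over the feature states and, for each distribution $q$ over the feature states, probabilities $\psi_{q\tilde q}$ on $\tilde Q$, with $\psi_{\tilde q\tilde q}=1$. Define

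$$
(AJ)(b)=\sum_{\tilde q\in\tilde Q}\psi_{(b\Phi)\tilde q}\,J(\tilde qD).
$$

The mapping $AT$ is a monotone contraction of modulus $\alpha$, and the approximation of [LHB25] is its bounded fixed point:

$$
\tilde J=AT\tilde J. \tag{3}
$$

Indeed, the optimal costs of their aggregate problem are $r^*_{\tilde q}=(T\tilde J)(\tilde qD)$. Note that $\tilde J(b)$ depends on $b$ only through $b\Phi$. A *one-step lookahead policy* $\tilde\mu$ attains the minimum in Eq. (1) with $J=\tilde J$, and its cost function is denoted by $J_{\tilde\mu}$.

### 2.2 Discretization Rules

Define the *drift* of a scheme as

$$
\sup_q\Big\|\sum_{\tilde q\in\tilde Q}\psi_{q\tilde q}\,\tilde q-q\Big\|_1 .
$$

Two kinds of second stage are used in [LHB25].

(a) A *uniform grid* of resolution $\rho$ consists of the distributions whose entries are multiples of $1/\rho$. Each $q$ is sent to a nearest grid point in the maximum norm, with ties broken arbitrarily. This moves $q$ by at most $K/\rho$ in the $\ell_1$ norm.

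(b) *Convex interpolation* is any rule with zero drift, on any set $\tilde Q$; see also [Lov91, YB04].

Our lower bounds concern these rules and rules with small drift. We make no claim about unrestricted $\psi$, which could be used to store an approximation of $J^*$ directly.

## 3 An Error Bound for Refined Features

We first show that features which predict $\ell$ stages ahead replace $1/(1-\alpha)$ in Eq. (2) by $\alpha^\ell/(1-\alpha^\ell)$. They can be constructed without knowing $J^*$.

**Proposition 1.** *Let $|g|\le G$ with $G>0$, and let $\mathcal P$ have $k$ blocks and variation $\epsilon$. Given an integer $\ell\ge1$ and $\eta>0$, set*

$$
\theta=\frac{\eta(1-\alpha)^2}{2kG|Z|^\ell},\qquad N=(\ell+1)(k+|U|)(|U||Z|)^\ell .
$$

*There is a partition of $X$ into $K\le\lceil2/\theta\rceil^N$ sets $I_y$ such that, for all disaggregation probabilities and every uniform grid with $\rho\ge K/\theta$,*

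$$
\|\tilde J-J^*\|\le\frac{\alpha^\ell}{1-\alpha^\ell}\,\epsilon+\eta .
$$

*Proof.* The function $J^*$ is an infimum of linear functions with coefficients bounded by $G/(1-\alpha)$. Use this representation to extend it to all nonnegative vectors, and define

$$
f(b)=\sup J^*\Big(\sum_{x\in\mathcal P}b(x)\pi_x\Big),
$$

where each $\pi_x$ ranges over the distributions on $x$. Then $f$ is positively homogeneous, $0\le f-J^*\le\epsilon$ on $B$, and

$$
|f(b)-f(b')|\le\frac G{1-\alpha}\sum_{x\in\mathcal P}|b(x)-b'(x)|. \tag{4}
$$

For a sequence $\omega$ of control-observation pairs, let $P_\omega$ be the ordered product of the corresponding matrices $\big(p_{ij}(u)p(z\,|\,j,u)\big)$. Let $\mathbf 1_x$ be the indicator of $x$. The *tests* are the column vectors $P_\omega\mathbf 1_x$ and $P_\omega g(\cdot,u)/G$ with $|\omega|\le\ell$. There are at most $N$ tests, and their entries lie in $[-1,1]$. Let $\|b-b'\|_*$ be the maximum of $|(b-b')v|$ over the tests $v$.

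By homogeneity, $(T^tf)(b)$ is the minimum, over history-dependent policies $\pi$, of

$$
\sum_{s<t}\alpha^s\sum_{|\omega|=s}bP_\omega\, g\big(\cdot,\pi(\omega)\big)+\alpha^t\sum_{|\omega|=t}f(bP_\omega).
$$

The sums run over the histories consistent with $\pi$, of which $|Z|^s$ have length $s$. Hence Eq. (4) gives, for $t\le\ell$,

$$
|(T^tf)(b)-(T^tf)(b')|\le\frac{kG|Z|^\ell}{1-\alpha}\,\|b-b'\|_* . \tag{5}
$$

Divide $[-1,1]$ into $\lceil2/\theta\rceil$ intervals of length at most $\theta$. Place two states in the same set $I_y$ when, for every test, their entries fall in the same interval. Then $\|b-b\Phi D\|_*\le\theta$. If $\tilde q$ is the grid point assigned to $b\Phi$, we also have $\|b\Phi D-\tilde qD\|_*\le K/\rho\le\theta$.

Put $f_0=f-\epsilon/2$, so that $\|f_0-J^*\|\le\epsilon/2$. Equation (5) applies to $f_0$ as well, and yields $\|AT^tf_0-T^tf_0\|\le\eta(1-\alpha)$ for $t\le\ell$. By induction,

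$$
\|(AT)^tf_0-T^tf_0\|\le\eta(1-\alpha^t),\qquad t\le\ell .
$$

Since $\tilde J=(AT)^\ell\tilde J$ and $J^*=T^\ell J^*$, we obtain

$$
\begin{aligned}
\|\tilde J-J^*\|&\le\alpha^\ell\|\tilde J-f_0\|+\eta(1-\alpha^\ell)+\alpha^\ell\|f_0-J^*\|\\
&\le\alpha^\ell\|\tilde J-J^*\|+\alpha^\ell\epsilon+\eta(1-\alpha^\ell).
\end{aligned}
$$

Rearranging proves the result. ∎

## 4 A Lower Bound for Arbitrary Features

We now show that the doubly exponential size in Prop. 1 cannot be avoided. In our example the controller writes a string of $L$ bits, commits, and then repeats the string. It earns a reward whenever the hidden state disagrees with what it enters. In the true problem, a faithful repetition earns nothing.

There are two kinds of commitment. In the first, the stored string is read back, so a scheme that stores it with low entropy creates disagreements. In the second, the stored string selects an address in a random table of $2^L$ bits. One bit is planted there and the address is erased. If the address has high entropy, a feature state cannot retain the planted bit without retaining many entries of the table. Either way, a small scheme creates a fictitious reward, which the aggregate problem collects in every round.

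### 4.1 The Construction

Fix $\alpha\in(0,1)$ and an integer $\ell\ge1$, and set

$$
\bar K=2^{2^\ell},\qquad L=2\ell+14,\qquad \tau=2L+2=4\ell+30,\qquad \gamma=\frac{\alpha^\tau}{100(1-\alpha^\tau)},
$$

$$
M=\frac{10^{4L+10}}{\alpha^{L+1}},\qquad \delta=\frac{\alpha^\tau}{2700\,\tau^2M},\qquad M'=\frac{2\bar K(2\gamma+M)}{\delta}.
$$

**Example 4.1 (Commit and Verify).** There is a single observation, so $J^*(b)$ is an infimum over control sequences. A state consists of:

- a *mode*, which is write, read, lookup, or idle;
- two *coins* $\sigma_1,\sigma_2\in\{-1,1\}$;
- a *register* $s\in\{0,1\}^L$;
- in lookup mode only, a *table* $w:\{0,1\}^L\to\{0,1\}$.

The 16 blocks of $\mathcal P$ are specified by the mode and the coins. Let $\nu$ be the belief with write mode, zero register, and independent fair coins.

The 24 controls are the bits $0$ and $1$, the controls $\mathrm{com}_c$ and $\mathrm{ver}_c$ for $c\in\{0,1,2\}$, and the controls $\mathrm{bet}_x$ for $x\in\mathcal P$. Assign the digits $\lambda(0)=1$, $\lambda(1)=2$, and $\lambda(\mathrm{com}_c)=\lambda(\mathrm{ver}_c)=3+c$. For the current state and a control $u$ that is not a bet, let

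$$
m_j=\frac{\sigma_j}{10}+\frac{\kappa\lambda(u)}{100},\qquad j=1,2, \tag{6}
$$

where $\kappa=1$ in write mode and $\kappa=-10^{-(L+1)}$ otherwise. Thus $|m_j|\le0.15$. Under a bit or a control $\mathrm{com}_c$, the coins are redrawn independently with means $m_1$ and $m_2$.

The stage cost is a *fee* minus a *reward*, both evaluated at the current state. They are zero, and the other state components are unchanged, except as follows.

(a) A bit $u$ changes the register to $(s_2,\dots,s_L,u)$. In read mode it earns the reward $1/L$ if $u\ne s_1$, and an independent toss changes the mode to idle with probability $1/L$.

(b) The control $\mathrm{com}_c$ has fee $1$. In write mode, $\mathrm{com}_2$ changes the mode to read. In write mode, $\mathrm{com}_c$ with $c\in\{0,1\}$ changes the mode to lookup, draws $w$ uniformly subject to $w(s)=c$, and sets the register to zero.

(c) The control $\mathrm{ver}_c$ has fee $Mm_1m_2-\alpha^{-(L+1)}$. In lookup mode it earns the reward $1$ if $c\in\{0,1\}$ and $w(s)\ne c$. The next state is drawn from $\nu$.

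(d) The control $\mathrm{bet}_x$ has fee $-M'$ in block $x$ and fee $M'$ elsewhere. The next state is drawn from $\nu$.

All stage costs other than those of bets are at most $M$ in magnitude.

A control sequence splits into *rounds*, each ending with its first control of type (c) or (d). The last round may be infinite. We call a round *honest* if it has the form

$$
(s,\ \mathrm{com}_c,\ s,\ \mathrm{ver}_c),\qquad s\in\{0,1\}^L,\quad c\in\{0,1,2\}.
$$

An honest round has $\tau$ stages.

### 4.2 The Optimal Cost Function

The coins make dishonest rounds unprofitable. The bets will force an accurate scheme to respect the blocks.

**Proposition 2.** *The following hold in Example 4.1.*

*(a) The expected discounted fees of an honest round started from $\nu$ sum to zero, and $J^*(\nu)=0$.*

*(b) The variation of $\mathcal P$ is at most $1$.*

*(c) If $i\in x$ and $b(x)\ge1/2$, then $J^*(b)-J^*(e_i)\ge2M'\big(1-b(x)\big)-M$.*

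*Proof.* We begin with two observations. First, the expected total reward of a round is at most $1$, from any initial state. Indeed, a round cannot visit both read and lookup mode, and the expected number of bits applied in read mode is at most $L$. Second, under $\nu$ and after any transition, each block has probability at most $0.575^2<1/2$. A bet then has nonnegative expected fee.

(a) For a word $\omega=(\omega_1,\dots,\omega_t)$ without bets, define the decimal number

$$
\mathrm{val}(\omega)=\sum_{j=1}^t\lambda(\omega_j)10^{j-t}.
$$

It lies in $[1,6)$ unless $\omega$ is empty. Consider a round from $\nu$ that ends with some $\mathrm{ver}_c$. Write it as $\omega'\omega''$, where $\omega'$ ends at the first commitment, or is the whole round if there is none. The value of $\kappa$ is $1$ along $\omega'$ and $-10^{-(L+1)}$ along $\omega''$, so the two coins evolve independently. By Eq. (6), the expected final fee is $Mr^2-\alpha^{-(L+1)}$, where

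$$
100\,r=10^{-|\omega''|}\,\mathrm{val}(\omega')-10^{-(L+1)}\,\mathrm{val}(\omega'').
$$

For an honest round, $r=0$. Its expected discounted fees are $\alpha^L-\alpha^{2L+1}\alpha^{-(L+1)}=0$, and it earns no reward.

If the round is not honest, there are three cases.

- If $|\omega''|\le L$, then $100r\ge4\cdot10^{-L-1}$.
- If $|\omega''|\ge L+2$, then $100r\le-4\cdot10^{-L-2}$.
- If $|\omega''|=L+1$, the digit strings of $\omega'$ and $\omega''$ differ. Their decimal values first differ at a place of weight at least $10^{-L-1}$. All digits lie between $0$ and $5$, so $|100r|\ge\frac49\,10^{-2L-2}$.

In each case $|r|\ge10^{-2L-5}$, so the expected final fee is nonnegative.

Consequently, all expected fees are nonnegative in every round from $\nu$ that is not honest, including infinite rounds and rounds that end with a bet. Rewards occur only after a commitment, whose fee of $1$ covers them. Thus every round from $\nu$ has nonnegative expected discounted cost, and honest rounds have zero cost. This gives $J^*(\nu)=0$.

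(b) By part (a), $J^*(b)$ is the infimum of the expected discounted cost of the first round. The transition probabilities between blocks and the fees depend on the state only through its block. Hence two beliefs with the same block probabilities give any round the same expected fees, while its expected discounted rewards lie in $[0,1]$.

(c) Betting on $x$ shows that $J^*(e_i)\le-M'$. From $b$, an immediate bet costs at least $M'(1-2b(x))$, which is nonpositive. Any other first round costs at least $-1-0.0225M-\alpha^{-(L+1)}\ge-M$. Therefore $J^*(b)\ge M'(1-2b(x))-M$. ∎

### 4.3 The Information Lost Through Aggregation

Given a scheme, define an *auxiliary process* that starts from $\nu$ and follows Example 4.1, except that the state $j$ is replaced before each control is applied. To replace it, draw $y$ with probability $\phi_{jy}$ and then $i$ with probability $d_{yi}$. Use $i$ if it lies in the block of $j$, and otherwise use a fixed state of that block.

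The replacement preserves the block, so the expected fees are those of the true problem. Moreover, the new state depends on $j$ only through $y$ and the block of $j$.

**Proposition 3.** *For every scheme with at most $\bar K$ feature states, some honest round has expected undiscounted reward at least $1/90$ in the auxiliary process.*

*Proof.* Let $\mathrm H$ denote entropy and $h$ the binary entropy function. We use Fano's inequality in the following form [CT06]: if a bit $V$ is estimated from $V'$ and independent randomness, with error probability $a$, then $\mathrm H(V\,|\,V')\le h(a)$.

Let $S$ be uniform on $\{0,1\}^L$, and apply its bits as the first $L$ controls. Let $\xi$ be the state, after replacement, to which the next control is applied, and let $R$ be its register. This state is in write mode, so

$$
\mathrm H(\xi)\le \mathrm H(R)+2. \tag{7}
$$

*Reading the string back.* Continue with $(\mathrm{com}_2,S,\mathrm{ver}_2)$. Consider the event that the mode is still read when $S_t$ is applied for the second time. It is independent of $(S,\xi)$ and has probability $(1-1/L)^{t-1}>1/3$. Conditionally on this event, the first register bit at that stage is generated from $(\xi,S_1,\dots,S_{t-1})$ and independent randomness.

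Let $a_t$ be the conditional probability that this bit differs from $S_t$, and let $a=\frac1L\sum_ta_t$. The expected reward is at least $a/3$. By the chain rule, Fano's inequality, and the concavity of $h$,

$$
\mathrm H(S\,|\,\xi)\le\sum_th(a_t)\le Lh(a).
$$

Together with Eq. (7), this gives

$$
L\le \mathrm H(R)+2+Lh(a). \tag{8}
$$

*Looking up the table.* Continue instead with $(\mathrm{com}_C,S,\mathrm{ver}_C)$, where $C$ is an independent fair bit. Modify the process by drawing the coins at the commitment as though $C=0$. By Eq. (6), this changes the law of each coin by at most $1/200$ in total variation. It therefore changes the probability of a reward by at most $1/100$. Let $a'$ be that probability in the modified process.

Denote the new coins by $\Sigma$ and the new table by $W$. Since $C$ is fair, $W$ is uniform over all tables and independent of $(S,R,\Sigma)$, and $C=W(R)$. Let $Y$ be the feature state drawn in the next replacement. The register has been erased, so $Y$ is generated from $(W,\Sigma)$ alone. Thus, given $\Sigma$, the pair $(W,Y)$ is independent of $(S,R)$.

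The table entry that is finally compared with $C$ is generated from $(Y,\Sigma,S)$ and independent randomness. With $\beta(v,\sigma)=\mathrm H\big(W(v)\,|\,Y,\Sigma=\sigma\big)$, we get

$$
h(a')\ge \mathrm H\big(W(R)\,|\,Y,\Sigma,S,R\big)=E\{\beta(R,\Sigma)\}. \tag{9}
$$

For each of the four values of $\sigma$, subadditivity of entropy gives

$$
\sum_{v\in\{0,1\}^L}\big(1-\beta(v,\sigma)\big)\le2^L-\mathrm H(W\,|\,Y,\Sigma=\sigma)\le\log\bar K=2^\ell .
$$

Hence at most $2^{\ell+4}$ addresses $v$ have $\beta(v,\sigma)<3/4$ for some $\sigma$. Let $\pi$ be the probability that $R$ is not among them. Equation (9) gives $\pi\le\frac43h(a')$, and therefore

$$
\mathrm H(R)\le1+(\ell+4)+\pi L\le\ell+5+\tfrac43Lh(a'). \tag{10}
$$

*Combining the two continuations.* Since $\ell+7=L/2$, Eqs. (8) and (10) imply

$$
h(a)+\tfrac43h(a')\ge\tfrac12 .
$$

As $h(1/30)<0.211<3/14$, either $a\ge1/30$ or $a'\ge1/30$. The corresponding random honest round has expected reward at least $\min\{\frac1{90},\frac1{30}-\frac1{100}\}=\frac1{90}$. Some realization of it does at least as well. ∎

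### 4.4 The Approximation Error

We can now prove our main result.

**Proposition 4.** *In Example 4.1, consider any scheme with at most $2^{2^\ell}$ feature states. Suppose that it uses a uniform grid of any resolution, or that its drift is at most $\delta$, as holds for convex interpolation. Then*

$$
\|\tilde J-J^*\|\ge\gamma=\frac1{100}\cdot\frac{\alpha^{4\ell+30}}{1-\alpha^{4\ell+30}} .
$$

*Proof.* We may assume that $\|\tilde J-J^*\|\le\gamma$. We will show that $\tilde J(\nu)\le-\gamma$, which suffices because $J^*(\nu)=0$.

By Prop. 2(c), if $i\in x$, $b(x)\ge1/2$, and $\tilde J(b)=\tilde J(e_i)$, then

$$
1-b(x)\le\frac{2\gamma+M}{2M'}=\frac{\delta}{4\bar K}. \tag{11}
$$

We apply this twice.

First, take any $i\in x$ and $b=\frac12(e_i+e_i\Phi D)$. Since $D\Phi$ is the identity, $b\Phi=e_i\Phi$, so Eq. (11) applies. It shows that $e_i\Phi D$ has mass at most $\delta$ outside $x$. If $\Pi$ is the replacement matrix of the auxiliary process, it follows that

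$$
\|b\Phi D-b\Pi\|_1\le2\delta,\qquad\text{for all }b\in B. \tag{12}
$$

Second, suppose that the scheme uses a uniform grid. Take $i$ in some set $I_y$, take $j$ outside the block of $i$, and let $b=(1-\frac1{4\rho})e_i+\frac1{4\rho}e_j$. Then $e_i\Phi$ is a vertex of the grid, and $b\Phi$ is within $1/(4\rho)$ of it. Distinct grid points are at least $1/\rho$ apart, so this vertex is the unique grid point nearest to $b\Phi$. Equation (11) now gives $\bar K/\rho\le\delta$. Thus the drift is at most $\delta$ under either hypothesis.

Let $u_0,\dots,u_{\tau-1}$ be the honest round of Prop. 3, and let $P_t=\big(p_{ij}(u_t)\big)$. In the auxiliary process, the state to which $u_t$ is applied has law $b'_t$, where $b'_0=\nu\Pi$ and $b'_{t+1}=b'_tP_t\Pi$. By Props. 2(a) and 3,

$$
\sum_{t<\tau}\alpha^t\hat g(b'_t,u_t)\le-\frac{\alpha^\tau}{90}. \tag{13}
$$

Now apply the same controls in the aggregate problem. Starting with $b_0=\nu$, draw $\tilde q_t$ with probabilities $\psi_{(b_t\Phi)\tilde q}$ and set $b_{t+1}=\tilde q_tDP_t$. Let $\bar b_t=E\{\tilde q_tD\}$. Equation (3) gives

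$$
E\{\tilde J(b_t)\}\le\hat g(\bar b_t,u_t)+\alpha E\{\tilde J(b_{t+1})\}.
$$

The last control resets the belief, so $b_\tau=\nu$ and

$$
(1-\alpha^\tau)\tilde J(\nu)\le\sum_{t<\tau}\alpha^t\hat g(\bar b_t,u_t). \tag{14}
$$

The drift bound and Eq. (12) imply $\|\bar b_t-E\{b_t\}\Pi\|_1\le3\delta$. Also $E\{b_{t+1}\}=\bar b_tP_t$, and stochastic matrices do not increase $\ell_1$ distances. By induction, $\|\bar b_t-b'_t\|_1\le3\delta(t+1)$. The stage costs involved are bounded by $M$, so the sums in Eqs. (13) and (14) differ by at most $3\delta\tau^2M=\alpha^\tau/900$. Therefore

$$
(1-\alpha^\tau)\tilde J(\nu)\le-\frac{\alpha^\tau}{90}+\frac{\alpha^\tau}{900}=-\frac{\alpha^\tau}{100}. \qquad ∎
$$

The factor $\bar K$ in $M'$ served only to exclude coarse grids. Without it, the stage costs are at most $(10/\alpha)^{O(\ell)}/(1-\alpha)$, and the same proof covers all schemes with drift at most $\delta$. For those schemes, the doubly exponential lower bound needs only singly exponential costs.

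### 4.5 The Number of Features Needed for a Given Improvement

Consider the POMDP with discount factor $\alpha$, at most 24 controls, at most 24 observations, and $|g|\le2^{2^\Lambda}$, which have a partition into at most 24 blocks of variation at most $1$. Let $K^*(\Lambda,\alpha)$ be the least $K$ such that each of them admits a scheme with at most $K$ feature states, using a uniform grid or convex interpolation, for which

$$
\|\tilde J-J^*\|\le\frac1{\Lambda(1-\alpha)} .
$$

**Proposition 5.** *There are absolute constants $c_1,c_2,\Lambda_0>0$ such that, whenever $\alpha\ge1/2$ and $\Lambda_0+\log\log\frac1{1-\alpha}\le\Lambda\le\frac1{1-\alpha}$,*

$$
2^{2^{c_1\Lambda}}\le K^*(\Lambda,\alpha)\le2^{2^{c_2\Lambda}} .
$$

*Proof.* For integers $t\ge1$ we have $t\alpha^t(1-\alpha)\le1-\alpha^t\le t(1-\alpha)$, so

$$
\frac1{t(1-\alpha)}-1\le\frac{\alpha^t}{1-\alpha^t}\le\frac1{t(1-\alpha)}. \tag{15}
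$$

For the upper bound, apply Prop. 1 with $\ell=\lceil2\Lambda\rceil$ and $\eta=1/2$. By Eq. (15) and $\Lambda(1-\alpha)\le1$, the error meets the target. Since $\log G$ and $\log\frac1{1-\alpha}$ are at most $2^\Lambda$, both $N$ and $\log\lceil2/\theta\rceil$ are $2^{O(\Lambda)}$.

For the lower bound, use Example 4.1 with $\ell=\lfloor\Lambda/1000\rfloor$. For large $\Lambda_0$,

$$
\log M'\le2^\ell+\log\tfrac1{1-\alpha}+O(\ell)\le2^\Lambda,
$$

so the example belongs to the class. For large $\Lambda_0$ we also have $\tau<\Lambda/101$. Equation (15) then gives

$$
\gamma>\frac1{100}\Big(\frac{101}{\Lambda(1-\alpha)}-1\Big)\ge\frac1{\Lambda(1-\alpha)},
$$

and Prop. 4 yields $K^*(\Lambda,\alpha)>2^{2^\ell}$. ∎

In particular, as $\alpha\to1$, removing the whole factor $1/(1-\alpha)$ from Eq. (2) takes $2^{2^{\Theta(1/(1-\alpha))}}$ feature states in this class.

## 5 Many Controls and the Cost of the Lookahead Policy

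Proposition 1 is useful only when there are few controls. With many controls, even the constant in Eq. (2) cannot be improved by a scheme that substantially compresses the state space. The error also carries over to the policy.

**Example 5.1 (Machine Repair).** Fix $\alpha\in(0,1)$, $\eta\in(0,1/3)$, and an integer $N\ge1$. Set

$$
\Delta=\frac{\alpha(1-3\eta)}{1-\alpha},\qquad \Gamma=\frac{4N^2}{(1-\alpha)^2},\qquad c=\frac{\Gamma}{\eta(1-\alpha)},\qquad M=\frac{3c}{1-\alpha}.
$$

State $0$ is a working machine, and states $1,\dots,N$ are faults. There is a single observation. The blocks are $\{0\}$ and $\{1,\dots,N\}$, and $p(b)=1-b(0)$ is the probability of a fault. For $v=1,\dots,N$, let

$$
p_v=\frac{N+v}{2N},\qquad \nu_v=(1-p_v)e_0+p_ve_v .
$$

Let $f(p)=M+\Gamma(2p-p^2)$. Its tangent at $p_v$ is $f_v(p)=f(p)+\Gamma(p-p_v)^2$, which has slope in $[0,\Gamma]$. There are $2N+1$ controls:

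| Control | Stage cost $\hat g(b,u)$ | Next belief |
|---|---|---|
| replace | $6Mp(b)$ | $e_0$ |
| $\mathrm{repair}_v$ | $f_v(p(b))$ | $e_0$ |
| $\mathrm{patch}_v$ | $f_v(p(b))-1+(1+\Delta)b(v)/p_v-\alpha f(p_v)$ | $\nu_v$ |

These costs are affine in $b$, so they define a POMDP. Since $M\le f\le M+\Gamma$ on $[0,1]$ and $(1-\alpha)M-1-\Gamma\ge c$, they all satisfy $\hat g(b,u)\ge c\,p(b)$.

**Proposition 6.** *In Example 5.1, the two blocks have variation at most $1$. Consider any scheme with at most $\eta(1-\alpha)N/2$ feature states and drift at most $\eta/\Gamma$, and any associated one-step lookahead policy $\tilde\mu$. Then*

$$
\|\tilde J-J^*\|\ge\frac{1-3\eta}{1-\alpha},\qquad \|J_{\tilde\mu}-J^*\|\ge\frac{\alpha(1-3\eta)}{(1-\alpha)^2}.
$$

*Proof.* The set $\{e_0,\nu_1,\dots,\nu_N\}$ is closed under all controls. With the values $0$ at $e_0$ and $f(p_v)$ at $\nu_v$, the expressions minimized in Eq. (1) are

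$$
6Mp(b),\qquad f_v(p(b)),\qquad f_v(p(b))-1+(1+\Delta)b(v)/p_v . \tag{16}
$$

Their minimum at $e_0$ is $0$. At $\nu_v$, the control $\mathrm{repair}_v$ gives $f(p_v)$ and $\mathrm{patch}_v$ gives $f(p_v)+\Delta$. Every other control gives at least $f(p_v)+\Delta/(1-\alpha)$, because $6Mp_v\ge3M$ and

$$
\Gamma(p_v-p_{v'})^2\ge\frac1{(1-\alpha)^2}\ge1+\frac{\Delta}{1-\alpha},\qquad v'\ne v .
$$

The proposed values thus solve Bellman's equation, and $J^*(b)$ is the minimum of the expressions (16). This minimum lies between $\min\{6Mp(b),\min_vf_v(p(b))\}$ and that quantity minus $1$. Hence the variation is at most $1$.

The entries of $D$ sum to the number of feature states, so some fault $v$ has $\sum_yd_{yv}\le\eta(1-\alpha)/2$. Fix this $v$. For a belief $b$, write $\bar b=\sum_{\tilde q}\psi_{(b\Phi)\tilde q}\,\tilde qD$. Since $1+\Delta\le1/(1-\alpha)$ and $p_v\ge1/2$,

$$
(1+\Delta)\,\bar b(v)/p_v\le\eta . \tag{17}
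$$

The drift bound gives $|p(\bar b)-p(b\Phi D)|\le\eta/(2\Gamma)$. Applying this at $\nu_v$ and at $e_0$, we obtain

$$
p(\bar\nu_v)\le p_v+p(e_0\Phi D)+\frac{\eta}{2\Gamma}\le p_v+p(\bar e_0)+\frac\eta\Gamma . \tag{18}
$$

Let $r_0=\tilde J(e_0)$ and $r_v=\tilde J(\nu_v)-f(p_v)$ be the errors at $e_0$ and $\nu_v$. The costs are nonnegative, so $\tilde J\ge0$, and Eq. (3) gives $r_0\ge c\,p(\bar e_0)$. Equation (3) also gives

$$
\tilde J(\nu_v)\le\hat g(\bar\nu_v,\mathrm{patch}_v)+\alpha\tilde J(\nu_v).
$$

With Eqs. (17) and (18), this yields $(1-\alpha)r_v\le\Gamma p(\bar e_0)-1+2\eta$, and hence

$$
r_v\le\eta r_0-\frac{1-2\eta}{1-\alpha}. \tag{19}
$$

Either $r_0>1/(1-\alpha)$, or Eq. (19) gives $r_v\le-(1-3\eta)/(1-\alpha)$. This proves the first inequality.

Since $r_0\ge0$, Eq. (19) also implies $\alpha(r_0-r_v)>\Delta$. The lookahead at $\nu_v$ therefore strictly prefers $\mathrm{patch}_v$ to $\mathrm{repair}_v$. If it selects $\mathrm{patch}_v$, the belief stays at $\nu_v$ and the policy loses $\Delta$ at every stage. If it selects another control, that one decision loses at least $\Delta/(1-\alpha)$. In both cases $J_{\tilde\mu}(\nu_v)-J^*(\nu_v)\ge\Delta/(1-\alpha)$. ∎

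The standard estimate $\|J_{\tilde\mu}-J^*\|\le\frac{2\alpha}{1-\alpha}\|\tilde J-J^*\|$ and Eq. (2) bound the policy loss of the two-feature scheme by $2\alpha\epsilon/(1-\alpha)^2$ in the limit of fine grids. Proposition 6 shows that all the schemes it covers improve on this guarantee by at most the factor $2/(1-3\eta)$.

## 6 Conclusion

We have determined, up to constants in the top exponent, how many features are needed in the worst case to improve the error bound of [LHB25] by a given factor. For the problem class and parameter range of Prop. 5, with uniform grids or convex interpolation, the number is doubly exponential in that factor. With observed states and knowledge of $J^*$, it is at most linear. When there are many controls, a fixed small fraction of the state space may give essentially no improvement, and the lookahead policy may lose an amount of order $\alpha\epsilon/(1-\alpha)^2$. These bounds do not cover biased aggregation, and it remains open how complex a bias function must be to overcome them.
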